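# Sustained Convergence Rates of ADMM for Distributed Resource Allocation over Digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract— We study the last iterate of ADMM when $n$ agents share $p$ resources and average exactly over a digraph. The costs are arbitrary closed convex functions for which a primal-dual solution and the local updates exist. The standard bound on the residual after $k$ iterations has order $k^{-1/2}$. We prove that no run can sustain this order. There is an explicit exponent $\gamma_m=\frac12+\frac{\ln m+1+o(1)}{2m}$, where $m=\max\{1,\lfloor (n-1)p/n\rfloor\}$, with the following property. For every $\gamma<\gamma_m$, the residual falls below $k^{-\gamma}$ times the initial distance to a solution somewhere in every range $[K,K^c]$ with $K$ large. Here $c$ and the threshold for $K$ do not depend on the costs. For two agents and odd $p\ge 9$ the exponent is exact: for every $\gamma>\gamma_m$, one fixed instance has residual at least $k^{-\gamma}$ at all large $k$. The same exponent is exact for iterations of averaged maps in dimension $2m+1\ge9$.**

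**Index Terms— Distributed optimization, ADMM, resource allocation, last-iterate convergence, averaged maps**

## I. Introduction

In distributed resource allocation (DRA), agents with private costs divide shared resources by exchanging messages over a network. Jiang, Doostmohammadian and Charalambous [1] solve the dual problem by the alternating direction method of multipliers (ADMM), computing each average by finite-time exact ratio consensus (FTERC) [2]. Their method needs neither differentiable costs nor bidirectional links. They state an $\mathcal O(1/k)$ rate, and their argument for it concerns ergodic averages. The agents, however, implement the current iterate and stop according to its residual.

Two lines of work address that residual: *(i)* worst-case bounds and *(ii)* bounds under regularity assumptions.

In the first line, ADMM is treated as a firmly nonexpansive iteration [3], [4]. Its residual is $\mathcal O(k^{-1/2})$ [5], [6], and $o(k^{-1/2})$ on each instance [7]. In infinite dimension, Davis and Yin [7] give fixed instances that remain slower than $k^{-\gamma}$, for any prescribed $\gamma>1/2$. In finite dimension, the known matching examples are rebuilt for each horizon [8]–[10]. The recent examples in [9] expressly make no claim about one fixed instance at all iterations.

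In the second line, rates follow from Hölder or more general error bounds [11], [12]. Such hypotheses are not among those of [1].

In this work, we ask how slow one finite-dimensional convex instance can remain for all time. The answer depends on the dimension through

$$\gamma_m=\min_{q\ge1}\frac{2+q^m}{2+2q^{m-1}},\qquad m=1,2,\dots\tag{1}$$

Theorem 1 shows that every run repeatedly reaches the rate $k^{-\gamma}$ for each $\gamma<\gamma_m$, where $m=\max\{1,\lfloor(n-1)p/n\rfloor\}$. In particular, an exponent above $1/2$ that depends only on $p$ works for every number of agents. Theorem 2 proves that $\gamma_m$ is exact for two agents and odd $p\ge9$. It also shows that the $\mathcal O(1/k)$ rate of [1] does not extend to the iterates. Both theorems have counterparts for general averaged maps. To our knowledge, no earlier result identifies this dependence on the dimension.

Slow rotations are the classical source of slow convergence [5], [7], [8]. We show that a slow nonlinear run must contain them, that rotations of different frequencies occupy nearly orthogonal planes, and that a plane cannot be reused too soon. The matching example recycles $m$ planes at the fastest permitted pace. Its costs are recovered from a prescribed trajectory by standard convex interpolation [13], [14].

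## II. Notation and Preliminaries

### A. Notation

$\|\cdot\|$ is the Euclidean or Hermitian norm, and $\mathrm i=\sqrt{-1}$. The inner product $\langle\cdot,\cdot\rangle$ is extended to complex vectors *bilinearly*, and a bar denotes conjugation. In $(\mathbb R^p)^n$, $\Pi$ replaces every block by the mean of the blocks. We put $\Pi^\perp=I-\Pi$ and $\Omega=\Pi-\Pi^\perp$.

A *weight* is a finitely supported complex sequence $\mu$ with $\sum_t\mu_t=0$. For a vector sequence $(w_t)$, we write $w(\mu)=\sum_t\mu_tw_t$. Positive constants $c,C$ may change from line to line.

### B. Averaged Sequences

Given $(w_t)_{t\ge0}$ in $\mathbb R^N$ and a point $w_*$, put $e_t=w_t-w_{t+1}$, $e_*=0$ and

$$\delta_t=\|e_t\|,\qquad R=\|w_0-w_*\|,\qquad Q(t,l)=\langle w_t-w_l,e_t-e_l\rangle .$$

*Definition 1:* For $\alpha\in(0,1)$, the sequence is *$\alpha$-averaged* if

$$\|e_t-e_l\|^2\le2\alpha Q(t,l)\qquad\text{for all }t,l\in\{*,0,1,\dots\}.\tag{2}$$

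Every orbit of an $\alpha$-averaged map with fixed point $w_*$ satisfies (2), and $\alpha=1/2$ is the firmly nonexpansive case [15]. Expanding the square gives

$$\|(w_t-e_t)-(w_l-e_l)\|^2\le\|w_t-w_l\|^2-2(1-\alpha)Q(t,l).$$

Hence $\delta_t$ and $\|w_t-w_*\|$ are nonincreasing. Summing over $t$ at a fixed lag $r\ge0$ yields

$$\sum_{t\ge t_0}Q(t,t+r)\le\frac{\|w_{t_0}-w_{t_0+r}\|^2}{2(1-\alpha)}.\tag{3}$$

For weights $\mu,\mu'$, define $[\mu,\mu']=\sum_{t,l}|\mu_t||\mu'_l|Q(t,l)$. Terms of $Q(t,l)$ that depend on only one index vanish when summed against $\mu_t\mu'_l$. Therefore

$$|\langle w(\mu),e(\mu')\rangle+\langle e(\mu),w(\mu')\rangle|\le[\mu,\mu'].\tag{4}$$

### C. The DRA-ADMM-FTERC Iteration

The DRA problem is

$$\min_{y_i\in\mathbb R^{p_i}}\ \Phi(y)=\sum_{i=1}^n\phi_i(y_i)\quad\text{s.t.}\quad\sum_{i=1}^n(A_iy_i-b_i)=0,\tag{5}$$

where $A_i\in\mathbb R^{p\times p_i}$. For a penalty $\rho>0$, the updates of [1] are

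$$\begin{aligned}
y_i^{k+1}&\in\arg\min_{y_i}\ \tfrac1{2\rho}\|A_iy_i-b_i-\lambda_i^k+\rho z_i^k\|^2+\phi_i(y_i),\\
x_i^{k+1}&=(A_iy_i^{k+1}-b_i-\lambda_i^k+\rho z_i^k)/\rho,\\
z_i^{k+1}&=\tfrac1n\textstyle\sum_j(x_j^{k+1}+\lambda_j^k/\rho),\\
\lambda_i^{k+1}&=\lambda_i^k+\rho(x_i^{k+1}-z_i^{k+1}).
\end{aligned}\tag{6}$$

*Assumption 1:* Each $\phi_i:\mathbb R^{p_i}\to\mathbb R\cup\{+\infty\}$ is closed, proper and convex. There are a feasible $y^*$ and an $x^*\in\mathbb R^p$ with $-A_i^{\mathrm T}x^*\in\partial\phi_i(y_i^*)$ for all $i$. The minima in (6) are attained.

*Assumption 2:* The digraph is strongly connected, and FTERC returns the exact average in (6).

The iterates thus do not depend on the digraph. After one iteration, the stacked vectors satisfy $\Pi z^k=z^k$ and $\Pi\lambda^k=0$. We count iterations so that this holds from $k=0$. Define

$$w_k=z^k-\lambda^k/\rho,\qquad X_k=(x_i^{k+1})_i,\qquad U_k=\big((b_i-A_iy_i^{k+1})/\rho\big)_i .$$

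Define $X_*,U_*$ in the same way from $(x^*,y^*)$, and put $w_*=X_*+U_*$.

*Lemma 1:* Under Assumptions 1 and 2, $(w_k)$ is $\frac12$-averaged, and

$$X_k=\Pi w_k-\Omega e_k,\qquad U_k=\Pi^\perp w_k+\Omega e_k,\tag{7}$$

$$\delta_k^2=\frac1{n\rho^2}\Big\|\sum_i(A_iy_i^{k+1}-b_i)\Big\|^2+\sum_i\|x_i^{k+1}-z_i^{k+1}\|^2,\tag{8}$$

$$|\Phi(y^{k+1})-\Phi(y^*)|\le\rho(\|X_*\|+2R)\,\delta_k .\tag{9}$$

Moreover, for all weights $\mu,\mu'$, the agent blocks satisfy

$$\sum_i|\langle X(\mu)_i,U(\mu')_i\rangle|\le[\mu,\mu'].\tag{10}$$

*Proof:* By (6), $w_k=X_k+U_k$ and $w_{k+1}=\Pi X_k+\Pi^\perp U_k$. Thus $e_k=\Pi U_k+\Pi^\perp X_k$, which gives (7) and (8). Identity (7) also holds at the index $*$. It implies

$$\langle X_t-X_l,U_t-U_l\rangle=Q(t,l)-\|e_t-e_l\|^2 .$$

Optimality in (6) gives $-A_i^{\mathrm T}x_i^{k+1}\in\partial\phi_i(y_i^{k+1})$. Therefore

$$B_i(t,l):=\frac{\phi_i(y_i^{l+1})-\phi_i(y_i^{t+1})}\rho-\langle X_{t,i},U_{l,i}-U_{t,i}\rangle\ge0,$$

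where $y^*$ is used at the index $*$. The sum of $B_i(t,l)+B_i(l,t)$ over $i$ equals $\langle X_t-X_l,U_t-U_l\rangle$. This proves (2) with $\alpha=\frac12$, and it gives $\sum_iB_i(t,l)\le Q(t,l)$. Summing $B_i$ against $\mu_t\mu_l'$ proves (10).

Finally, $B_i(*,k)\ge0$ and $B_i(k,*)\ge0$ give

$$\rho\langle X_*,U_k-U_*\rangle\le\Phi(y^{k+1})-\Phi(y^*)\le\rho\langle X_k,U_k-U_*\rangle .$$

Split both products along $\Pi$ and $\Pi^\perp$. Then (9) follows from $\Pi U_*=\Pi^\perp X_*=0$, from $\|\Pi U_k\|,\|\Pi^\perp X_k\|\le\delta_k$, and from $\|X_k-X_*\|,\|U_k-U_*\|\le R$. ■

Thus $\delta_k$ combines the two residuals in the usual stopping criterion [3], and it also controls the cost error.

## III. Main Results

We first evaluate (1). The derivative of the quotient has the sign of $q^m+mq-2(m-1)$. Hence $\gamma_m=3/4$ for $m\le3$. For $m\ge4$,

$$\gamma_m=\frac{mq_m}{2(m-1)},\qquad\text{where }q_m>1\text{ solves }q^m+mq=2(m-1).\tag{11}$$

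Always $1/2<\gamma_m\le3/4$. As $m\to\infty$, (11) gives $q_m\to1$ and $q_m^m/m\to1$, so

$$\gamma_m=\frac12+\frac{\ln m+1+o(1)}{2m}.\tag{12}$$

In Sections III-A to III-C, we fix $\gamma\in(1/2,3/4)$ and scale so that $R=1$. Scaling preserves (2), (7) and (10). Constants depend only on $N$, $\alpha$ and $\gamma$.

### A. Extracting a Rotation

*Lemma 2:* Let $K$ be a sufficiently large integer and $\ell=\ln K$. Suppose that an $\alpha$-averaged sequence has $\delta_{2K}\ge(2K)^{-\gamma}$. Then there are $\theta>0$ and a weight $\mu$ supported in $[K,2K]$ such that

$$\begin{gathered}
|\mu_t|\le C\ell/K,\qquad cK^{-\gamma}\le\theta\le C(\ell/K)^{1/2},\qquad\theta\|w(\mu)\|\ge c\ell^{-3}K^{-\gamma},\\
\|e(\mu)-\mathrm i\theta w(\mu)\|\le C\ell^{-1/2}\,\theta\|w(\mu)\|.
\end{gathered}\tag{13}$$

*Proof:* Translate so that $w_*=0$. Then $\|w_t\|\le1$. Since $\delta_K\le2$, the residual can halve only $\mathcal O(\ell)$ times in $[K,2K]$. So there is an interval $J\subset[K,2K]$ of $H\ge cK/\ell$ integers on which $s/2\le\delta_t\le s$, where $s\ge(2K)^{-\gamma}$ is the residual at its first point.

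Put $f_t=e_t$ on $J$ and $f_t=0$ elsewhere, and let $\hat f(\omega)=\sum_tf_t\mathrm e^{\mathrm i\omega t}$. The measure $\|\hat f(\omega)\|^2d\omega/2\pi$ on $[-\pi,\pi]$ is symmetric and has mass at least $Hs^2/4$.

By (2) and (3), $\sum_t\|f_t-f_{t-1}\|^2\le Cs^2$. By Parseval's identity, the frequencies $|\omega|\ge C_1H^{-1/2}$ carry mass at most $Hs^2/16$, for a suitable constant $C_1$.

Next, $\hat f(\omega)$ differs from $(1-\mathrm e^{-\mathrm i\omega})\sum_{t\in J}w_t\mathrm e^{\mathrm i\omega t}$ by a vector of norm at most $2$. Hence the frequencies $|\omega|\le s/8$ carry mass at most $Hs^2/32+3s/8$. This is at most $Hs^2/16$ for large $K$, because $Hs\to\infty$.

The range $[s/8,C_1H^{-1/2}]$ therefore carries mass at least $Hs^2/16$. Cover it by $\mathcal O(\ell^3)$ arcs $[\theta,(1+\ell^{-2})\theta]$ whose left endpoints lie in the range. Fix an arc of mass at least $c\ell^{-3}Hs^2$, and put

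$$L=\lfloor\ell^2/\theta\rfloor,\qquad\psi_r=\begin{cases}\mathrm e^{\mathrm i\theta r}/L,&0\le r<L,\\0,&\text{otherwise},\end{cases}\qquad g_t=\sum_r\psi_rf_{t+r}.$$

On the chosen arc, this filter has gain at least $\cos1$. Thus $\sum_t\|g_t\|^2\ge c\ell^{-3}Hs^2$, while $\|g_t\|\le s$.

Let $J^\circ=\{t:t,\dots,t+L\in J\}$. Outside $J^\circ$, at most $2L=o(\ell^{-3}H)$ of the $g_t$ are nonzero. So some fixed coordinate $g_t'$ of $g_t$ satisfies

$$\sigma^2:=\frac1{Hs^2}\sum_{t\in J^\circ}|g'_t|^2\ge c\ell^{-3}.$$

Put $a_t=\overline{g'_t}/s$ on $J^\circ$ and $a_t=0$ elsewhere. Then $|a_t|\le1$ and $H^{-1}\sum_t|a_t|\le\sigma$. Define

$$\chi_t=\frac1H\sum_la_l\psi_{t-l},\qquad\mu_t=\frac{\chi_t-\chi_{t-1}}\theta .$$

This $\mu$ is a weight supported in $J$. Summation by parts gives

$$\theta w(\mu)=\sum_t\chi_te_t=\frac1H\sum_ta_tg_t .$$

The chosen coordinate of this vector equals $s\sigma^2$, which proves the lower bound on $\theta\|w(\mu)\|$.

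Finally, $\psi_r-\psi_{r-1}=(1-\mathrm e^{-\mathrm i\theta})\psi_r+\psi'_r$ with $\sum_r|\psi_r'|=2/L$. It follows that $|\mu_t|\le C/H$ and

$$\|e(\mu)-(1-\mathrm e^{-\mathrm i\theta})w(\mu)\|\le\frac{2s\sigma}{\theta L}\le C\ell^{-1/2}s\sigma^2 .$$

Since $1-\mathrm e^{-\mathrm i\theta}=\mathrm i\theta+\mathcal O(\theta^2)$, (13) follows. ■

The conjugate weight $\bar\mu$ satisfies the last estimate in (13) with $-\mathrm i\theta$ in place of $\mathrm i\theta$.

Let $\mu,\mu'$ be weights from Lemma 2, or their conjugates, at scales $K\le K'$. At most $3K'$ lags occur between their supports. By (3), the sum of $Q$ along each lag is at most $C$. Therefore

$$[\mu,\mu']\le C\,\frac{\ln K\,\ln K'}K.\tag{14}$$

### B. Counting Rotations

Consider a family of $\alpha$-averaged sequences in $\mathbb R^N$, indexed by $h\to\infty$, and numbers $K_h\to\infty$. Suppose that the $h$-th sequence satisfies

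$$\delta_k>k^{-\gamma}\qquad\text{for all integers }k\in[K_h,K_h^h].\tag{15}$$

For each rational $\xi>1$ and large $h$, apply Lemma 2 with $K=\lfloor K_h^\xi\rfloor$. By a diagonal argument, pass to a subsequence along which the frequencies satisfy

$$\theta=K_h^{-\upsilon(\xi)+o(1)},\qquad\xi/2\le\upsilon(\xi)\le\gamma\xi,\tag{16}$$

for every such $\xi$.

*Definition 2:* A finite set $\Xi$ of rationals above $1$ is *admissible* if $\upsilon$ is injective on $\Xi$ and

$$\upsilon(\xi)>\gamma\xi-(1-\gamma)\min\Xi\qquad\text{for all }\xi\in\Xi .$$

*Lemma 3:* An admissible set has at most $N/2$ elements. If the sequences are scaled runs of (6) with fixed $n$ and $p$, it has at most $(n-1)p/n$ elements.

*Proof:* Let $\xi_1,\dots,\xi_M$ be admissible, with weights $\mu^j$, frequencies $\theta_j$ and vectors $W_j=w(\mu^j)$. Put $\Theta=\max\{\theta_j,\theta_l\}$. For $\xi_j\le\xi_l$, including $j=l$, (13) gives

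$$\Theta\|W_j\|\|W_l\|\ge K_h^{-\gamma\xi_j-\gamma\xi_l+\upsilon(\xi_l)-o(1)}.$$

By (14), $[\mu^j,\mu^l]\le K_h^{-\xi_j+o(1)}$. Admissibility now implies

$$[\mu^j,\mu^l]=o(\Theta\|W_j\|\|W_l\|)\qquad\text{for all }j,l.\tag{17}$$

Pass to a subsequence with $W_j/\|W_j\|\to\hat w_j$. For $j\ne l$, the ratio $\theta_j/\theta_l$ tends to $0$ or $\infty$.

Apply (4) to $(\mu^j,\mu^l)$ and to $(\mu^j,\bar\mu^l)$. By (13) and (17),

$$\frac{\theta_j+\theta_l}\Theta\langle\hat w_j,\hat w_l\rangle\to0,\qquad\frac{\theta_j-\theta_l}\Theta\langle\hat w_j,\overline{\hat w_l}\rangle\to0 .$$

Thus the $2M$ vectors $\hat w_j,\overline{\hat w_j}$ are orthonormal in $\mathbb C^N$, and $2M\le N$.

For runs of (6), put $u_j=\Pi\hat w_j$ and $v_j=\Pi^\perp\hat w_j$. By (7),

$$\langle X(\mu),U(\mu')\rangle=\langle\Pi w(\mu),e(\mu')\rangle+\langle e(\mu),\Pi^\perp w(\mu')\rangle-\langle e(\mu),e(\mu')\rangle .$$

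Take $(\mu,\mu')=(\mu^j,\bar\mu^l)$. Equations (10), (13) and (17) give

$$\frac{\theta_j}\Theta\langle v_j,\bar v_l\rangle-\frac{\theta_l}\Theta\langle u_j,\bar u_l\rangle\to0 .$$

The case $j=l$ shows that $\|u_j\|^2=\|v_j\|^2=1/2$. For $j\ne l$, using both orders of the pair shows that $\langle u_j,\bar u_l\rangle=\langle v_j,\bar v_l\rangle=0$.

Also $X(\mu^j)/\|W_j\|\to u_j$ and $U(\bar\mu^l)/\|W_l\|\to\bar v_l$. Hence (10) and (17) give $\langle u_{j,i},\bar v_{l,i}\rangle=0$ for every agent $i$ and all $j,l$.

All blocks of $u_j$ coincide, and these common blocks span an $M$-dimensional subspace of $\mathbb C^p$. Every block of every $v_l$ lies in its orthogonal complement, and the blocks of $v_l$ sum to zero. The $M$ independent vectors $v_l$ therefore lie in a space of dimension $(n-1)(p-M)$. So $M\le(n-1)(p-M)$, as claimed. ■

### C. Covering the Time Axis

*Lemma 4:* Let $m\ge1$, and let $\upsilon$ satisfy the inequalities in (16). If no admissible set has $m+1$ elements, then $\gamma\ge\gamma_m$.

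*Proof:* Suppose that $\gamma<\gamma_m$. By (1) and continuity, there is a real $m'>m$ with

$$q^{m'-1}(\gamma-q/2)\le1-\gamma\qquad\text{for all }q\in[1,2].\tag{18}$$

Put $\Lambda=(1-\gamma)/(\gamma-1/2)>1$. For $\xi\in[x,\Lambda x)$, we have $\upsilon(\xi)\ge\xi/2>\gamma\xi-(1-\gamma)x$. So $\upsilon$ takes at most $m$ values on each such interval, and finitely many on every bounded set.

Set $x_0=2$. Given $x_{j-1}$, choose a value $\upsilon_j$ that $\upsilon$ takes arbitrarily close to the right of $x_{j-1}$. Let

$$x_j=\sup\{\xi:\upsilon(\xi)=\upsilon_j\}.$$

Then $x_j>x_{j-1}$, the $\upsilon_j$ are distinct, and consequently $x_j\to\infty$. By (16), $x_j/2\le\upsilon_j\le\gamma x_{j-1}$. Thus $\varrho_j:=x_j/x_{j-1}$ lies in $(1,2)$. Define the intervals

$$I_j=(x_j\varrho_j^{-m'},\,x_j).$$

We claim that any $x\in(x_{j-1},x_j)$ belongs to at most $m$ of them. It belongs to $I_j$ and to none of smaller index. Choose a rational $\xi_j\in[x,x_j]$ with $\upsilon(\xi_j)=\upsilon_j$. If $x\in I_l$ with $l>j$, then (18) gives

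$$(1-\gamma)\xi_j>(1-\gamma)x_{l-1}\varrho_l^{1-m'}\ge\gamma x_{l-1}-x_l/2\ge\gamma x_{l-1}-\upsilon_l .$$

So there is a rational $\xi_l$ slightly above $x_{l-1}$ with $\upsilon(\xi_l)=\upsilon_l>\gamma\xi_l-(1-\gamma)\xi_j$. Also $\upsilon_j\ge\xi_j/2>(2\gamma-1)\xi_j$. Any finitely many of these points, together with $\xi_j$, form an admissible set. This proves the claim.

The interval $I_j$ has measure $m'\ln\varrho_j$ with respect to $dx/x$. All but finitely many of the intervals lie above $x_0$. Integrating the claim over $(x_0,x_J)$ gives

$$m'\ln(x_J/x_0)-\mathcal O(1)\le m\ln(x_J/x_0).$$

This is impossible as $J\to\infty$. ■

### D. The Convergence Theorem

*Theorem 1:* Let $m\ge1$ be an integer and $\gamma<\gamma_m$.

(a) Suppose that $m\ge\lfloor(n-1)p/n\rfloor$. There are $c>1$ and $K_*$, depending only on $n,p,m,\gamma$, such that every run of (6) under Assumptions 1 and 2 satisfies

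$$\min_{K\le k\le K^c}k^\gamma\delta_k\le R\qquad\text{for every }K\ge K_*.\tag{19}$$

(b) Suppose that $m\ge\lfloor N/2\rfloor$. Then (19) holds for every orbit of every $\alpha$-averaged map on $\mathbb R^N$ with a fixed point. Here $c$ and $K_*$ depend only on $N,\alpha,m,\gamma$.

*Proof:* It suffices to treat $\gamma>1/2$. If the statement fails, then for each integer $h\ge2$ there is a counterexample with $c=K_*=h$. After scaling, these counterexamples form a family satisfying (15). By Lemma 3, no admissible set has $m+1$ elements. Lemma 4 gives $\gamma\ge\gamma_m$, a contradiction. ■

*Remark 1:* The choice $m=\max\{1,p-1\}$ is allowed for every $n$. At the iterations supplied by (19), equations (8) and (9) bound the constraint violation and the cost error by $\mathcal O(k^{-\gamma})$.

*Remark 2:* Estimate (19) concerns some iteration in each range. A bound at every iteration, uniform over averaged maps, cannot improve on order $k^{-1/2}$ even in the plane [8]. Our proof does not give explicit values of $c$ and $K_*$.

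## IV. Examples

We now construct instances that stay slow at every large iteration. Put

$$\gamma'_2=2^{-1/3},\qquad\gamma_3'=2^{-2/5},\qquad\gamma_m'=\gamma_m\quad(m\ge4).$$

*Theorem 2:* Let $m\ge2$, $p\ge2m+1$, $\gamma>\gamma_m'$ and $\rho>0$, and let $n$ be even. There are an instance of (5) satisfying Assumption 1 and an initialization of (6) such that

$$\delta_k\ge k^{-\gamma}\qquad\text{for all sufficiently large }k.$$

The instance has $A_i=I$, $b_i=0$ and real-valued Lipschitz convex costs. There is also a firmly nonexpansive map on $\mathbb R^p$, with a fixed point, that has an orbit obeying the same bound.

*Proof:* We prescribe a trajectory in $m$ planes and one additional coordinate, and then interpolate it by a convex function.

*Step 1: Parameters.* There is $q\in(1,2)$ such that $\beta=\gamma_m'$ satisfies

$$\beta q^{m-1}\ge1,\qquad q^{m-1}(\beta-q/2)\ge1-\beta .$$

For $m=2,3$, the choice $q=2^{1/(2m-1)}$ gives equality in both. For $m\ge4$, take $q=q_m$. The second inequality is then an equality, and by (11) the first reads $q^m\ge2-2/m$. If it failed, Bernoulli's inequality would give

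$$q^m+mq\le2q^m+m-1<m+3-4/m\le2(m-1),$$

contrary to (11).

Fix $\beta\in(\gamma_m',\min\{\gamma,1\})$. Choose $\varepsilon>0$ so that both inequalities hold with a margin of $3\varepsilon$. Let $K_j=K_0^{q^j}$, with $K_0$ large. Constants below do not depend on $j$ or $K_0$. For $j\ge m$, put

$$\theta_j=K_j^{-1/2},\qquad s_j=K_{j-1}^{-\beta},\qquad r_j=s_j/\theta_j,\qquad\kappa_j=K_j^{-\beta-1/2}.$$

The margins give

$$s_j\le K_{j-m}^{-1-3\varepsilon},\qquad r_j\le K_{j-m}^{\beta-1-3\varepsilon}.\tag{20}$$

*Step 2: One phase.* Dropping the index $j$ from $\theta,s,r,\kappa$, define

$$V(u)=\frac{\theta^{1/\beta}|u|^{2+1/\beta}}{2+1/\beta}+\kappa|u|,\qquad\Psi^j(u,v)=\theta uv+V(u)-V(v).$$

The function $\Psi^j$ is convex in $u$ and concave in $v$. Its saddle operator is

$$G(u,v)=\big(\theta v+\partial V(u),\ -\theta u+\partial V(v)\big).$$

This operator is maximal monotone, so $\zeta^{\nu-1}-\zeta^\nu\in G(\zeta^\nu)$ defines a unique sequence [15]. Start it at $\zeta^0=(V'(r)/\theta,\,r)$. Then the second component of $G(\zeta^0)$ is zero.

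Put $a_\nu=\theta\|\zeta^\nu\|$. Since $q<2$, we have $s^{1/\beta}=1/K_{j-1}=o(\theta)$ as $K_0\to\infty$. Thus $0\le V'(r)/\theta\le r$ and $s\le a_0\le\sqrt2s$.

At $\zeta^\nu$, the part of the step coming from $\partial V$ has norm at most $\|\zeta^\nu\|a_\nu^{1/\beta}+\sqrt2\kappa$. Its inner product with $\zeta^\nu$ is at least $c\|\zeta^\nu\|^2a_\nu^{1/\beta}+\kappa\|\zeta^\nu\|$. Consequently,

$$\begin{aligned}
a_{\nu-1}-a_\nu&\ge ca_\nu^{1+1/\beta}+K_j^{-\beta-1}\qquad\text{if }\zeta^\nu\ne0,\\
a_{\nu-1}-a_\nu&\le a_\nu/(2K_j)+a_\nu^{1+1/\beta}+\sqrt2K_j^{-\beta-1}.
\end{aligned}$$

By the first inequality, $a_\nu^{-1/\beta}$ increases by at least a constant per step until $\zeta^\nu=0$. Hence $a_\nu\le C(K_{j-1}+\nu)^{-\beta}$. After $K_j$ steps, the term $K_j^{-\beta-1}$ brings $a_\nu$ to zero in $\mathcal O(K_j)$ further steps. So there is a constant $C_0$ such that $\zeta^{\nu-1}=\zeta^\nu=0$ for $\nu\ge C_0K_j$.

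While $a_{\nu-1}\ge K_j^{-\beta}$, the second inequality gives $a_{\nu-1}-a_\nu\le3a_{\nu-1}^{1+1/\beta}$. In this regime, $a_\nu^{-1/\beta}$ increases by at most a constant per step. Finally, the length of the step differs from $a_\nu$ by at most $a_\nu/2+\sqrt2\kappa$. For a constant $c_0\in(0,1)$, we obtain

$$\begin{aligned}
\|\zeta^{\nu-1}-\zeta^\nu\|&\le C(K_{j-1}+\nu)^{-\beta}&&(\nu\ge1),\\
\|\zeta^{\nu-1}-\zeta^\nu\|&\ge c(K_{j-1}+\nu)^{-\beta}&&(1\le\nu\le c_0K_j).
\end{aligned}\tag{21}$$

Also $\|\zeta^\nu\|\le\sqrt2r$, $|\Psi^j(\zeta^\nu)|\le Crs$ and $\|G(\zeta^0)\|\le Cs$.

*Step 3: The trajectory.* Let $S_j$ be the least power of two that is at least $2(C_0+1)K_{j-m}$. For large $K_0$, we have $S_j\le K_{j-1}/2$ and $S_{j+m}\ge2S_j$.

Run phase $j$ in plane number $j\bmod m$ during the times $S_j<t\le S_{j+m}$. In that plane, the position $(u_t,v_t)$ is a translate of $\zeta^{t-S_j}$. Attach to it a value $\Psi_t$, equal to $\Psi^j(\zeta^{t-S_j})$ plus a constant. Choose the translation and the constant to match the preceding position and value at $t=S_j$. Before its first phase, a plane is idle, with position and value zero.

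Write $(g_t,h_t)=(u_{t-1}-u_t,\,v_{t-1}-v_t)$. By (21), this step has norm at most $Ct^{-\beta}$. In phase $j$, its norm is at least $ct^{-\beta}$ for $K_{j-1}\le t\le c_0K_j$. The plane is at rest throughout $[S_{j+m}/2,S_{j+m}]$.

For the additional coordinate, set $d_t=B^{-1-\varepsilon}$ when $B<t\le2B$, with $B\in\{\frac12,1,2,4,\dots\}$. Its position and value are

$$\tau_t=\sum_{l>t}d_l,\qquad\Psi_t^0=\sum_{l>t}d_l^2 .$$

*Step 4: The interpolation inequalities.* For $t,l\ge1$, define, in each plane and in the additional coordinate respectively,

$$\begin{aligned}
D(t,l)&=\Psi_t-\Psi_l-g_l(u_t-u_l)+h_t(v_t-v_l),\\
D^0(t,l)&=\Psi_t^0-\Psi_l^0-d_l(\tau_t-\tau_l).
\end{aligned}$$

We will prove that

$$D^0(t,l)+\sum_{\text{planes}}D(t,l)\ge0.\tag{22}$$

For $t<l$,

$$D^0(t,l)=\sum_{t<\nu\le l}d_\nu(d_\nu-d_l),\qquad D^0(l,t)=\sum_{t<\nu\le l}d_\nu(d_t-d_\nu).$$

All summands are nonnegative. Keeping one dyadic block gives the following bounds, in which $S$ and $B$ are powers of two:

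$$D^0(l,t)\ge cS^{-2-2\varepsilon}\min\{l-S,S\}\qquad\text{if }t\le S<l,\tag{23}$$

$$D^0(t,l),\ D^0(l,t)\ge ct^{-1-2\varepsilon}\qquad\text{if }t\le B\text{ and }2B<l.\tag{24}$$

For (24), use the least power of two that is at least $t$.

Fix a plane. If $t$ and $l$ lie in the same phase, then $D(t,l)\ge0$. This follows by adding the convexity inequality for $\Psi^j(\cdot,v_l)$ and the concavity inequality for $\Psi^j(u_t,\cdot)$, in the translated coordinates. The idle period is trivial.

Otherwise, let $t\le S<l$, where $S=S_j$ ends the phase or idle period containing $t$. Since $g_S=h_S=0$,

$$\begin{aligned}
D(t,l)&=D(t,S)+D(S,l)+g_l(u_S-u_t)+h_t(v_S-v_l),\\
D(l,t)&=D(S,t)+D(l,S)+g_t(u_S-u_l)+h_l(v_S-v_t).
\end{aligned}\tag{25}$$

The first term on each right-hand side is nonnegative.

The sequences $r_j$ and $s_j$ decrease at least geometrically. Thus, after time $S$, positions stay within $Cr_j$ of $(u_S,v_S)$, steps are at most $Cs_j$, and values stay within $Cr_js_j$ of $\Psi_S$.

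The last two terms in each line of (25) vanish when $t\ge S/2$. When $t<S/2$, (20) bounds them by

$$C(s_j+r_jt^{-\beta})\le CS^{-\varepsilon}t^{-1-2\varepsilon}.$$

By (24) with $B=S/2$, this is at most $CS^{-\varepsilon}$ times either value of $D^0$.

It remains to bound $D(S,l)$ and $D(l,S)$. If $l>S_{j+m}$, both have absolute value at most $Cr_js_j\le CS^{-1-3\varepsilon}$. In this case (24) applies with $B=S$.

If $l\le S_{j+m}$, apply the inequality within phase $j$ to the points $\zeta^0$ and $\zeta^{l-S}$. Because the second component of $G(\zeta^0)$ vanishes, it gives $D(S,l)\ge0$. It also gives

$$D(l,S)\ge-Cs_j|u_l-u_S|\ge-Cs_j\min\{(l-S)s_j,r_j\}\ge-CS^{-2-3\varepsilon}\min\{l-S,S\}.$$

Here (23) applies.

In every case and in both orders, $D\ge-CK_0^{-\varepsilon}D^0$. Taking $K_0$ large and summing over the $m$ planes proves (22).

*Step 5: The costs.* Now let $u_t,v_t,g_t,h_t\in\mathbb R^m$ collect the coordinates of all planes. Put

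$$\begin{gathered}
Z_t=(\tau_t,u_t,v_t),\qquad\tilde X_t=(\tau_t,u_t,h_t),\qquad\tilde U_t=(d_t,g_t,v_t),\\
F_t=\Psi_t^0+\sum_{\text{planes}}\Psi_t+\langle v_t,h_t\rangle .
\end{gathered}$$

Pad the vectors with zeros if $p>2m+1$. Inequality (22) is exactly

$$F_t\ge F_l+\langle\tilde U_l,\tilde X_t-\tilde X_l\rangle .$$

The data are bounded, so

$$\phi(y)=\sup_{t\ge1}\{-\langle\tilde X_t,y\rangle-\rho F_t\}$$

is real-valued, convex and Lipschitz. At $y=-\rho\tilde U_l$, the supremum is attained at $t=l$. Hence $-\tilde X_l\in\partial\phi(-\rho\tilde U_l)$.

Let $P$ project onto the first $m+1$ coordinates, and let $\Sigma=2P-I$. By construction,

$$\tilde X_t+\tilde U_t=Z_{t-1},\qquad P\tilde X_t+(I-P)\tilde U_t=Z_t .$$

Give half of the agents the cost $\phi$ and the initial block $Z_0$ of $w_0$. Give the other half the cost $\phi\circ\Sigma$ and the block $\Sigma Z_0$. This corresponds to $z^0=\Pi w_0$ and $\lambda^0=-\rho\Pi^\perp w_0$.

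The local problems are strongly convex. If the blocks of $w_k$ are $Z_k$ and $\Sigma Z_k$, the first half therefore returns $(\tilde X_{k+1},\tilde U_{k+1})$, and the second half returns its image under $\Sigma$. Averaging acts as $P$, so the blocks of $w_{k+1}$ are $Z_{k+1}$ and $\Sigma Z_{k+1}$. By induction,

$$\delta_k=\sqrt n\,\|Z_k-Z_{k+1}\|\qquad\text{for all }k.$$

The sequence $Z_t$ converges because $\sum_jr_j<\infty$. Passing to the limit in the subgradient inclusions supplies the pair $(x^*,y^*)$ of Assumption 1.

Step 3 gives $\delta_{t-1}\ge ct^{-\beta}$ on each range $[K_{j-1},c_0K_j]$. The gaps between these ranges have bounded endpoint ratio, and $\delta_k$ is nonincreasing. Thus $\delta_k\ge ck^{-\beta}\ge k^{-\gamma}$ for all large $k$.

Finally, each $Z\in\mathbb R^p$ decomposes uniquely as $Z=X+U$ with $-X\in\partial\phi(-\rho U)$. The map $Z\mapsto PX+(I-P)U$ is firmly nonexpansive, by the calculation in Lemma 1 with $P$ in place of $\Pi$. It has the orbit $(Z_t)$ and the fixed point $\lim_tZ_t$. ■

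Let $\Gamma(n,p)$ be the supremum of the exponents $\gamma$ such that $\liminf_kk^\gamma\delta_k=0$ for every run of (6) under Assumptions 1 and 2. Define $\Gamma_{\rm av}(p)$ in the same way for orbits of averaged maps on $\mathbb R^p$ that have fixed points.

*Corollary 1:* For every $m\ge4$,

$$\Gamma(2,2m+1)=\Gamma_{\rm av}(2m+1)=\gamma_m .$$

As $p\to\infty$ through all integers, both $\Gamma(2,p)$ and $\Gamma_{\rm av}(p)$ equal

$$\frac12+\frac{\ln(p/2)+1+o(1)}p .$$

For even $n$, $\Gamma(n,p)-\frac12$ has order $(\ln p)/p$, uniformly in $n$.

*Proof:* Let $p\ge9$. Theorems 1 and 2 place both $\Gamma(2,p)$ and $\Gamma_{\rm av}(p)$ between $\gamma_{\lfloor p/2\rfloor}$ and $\gamma_{\lfloor(p-1)/2\rfloor}$. For even $n$, they place $\Gamma(n,p)$ between $\gamma_{p-1}$ and $\gamma_{\lfloor(p-1)/2\rfloor}$. Apply (12). ■

For example, with two agents and $p=9$, $11$ and $21$ resources, the exact exponents are approximately $0.743$, $0.729$ and $0.665$.

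*Remark 3:* For $k\ge1$, we have $e_k=\Pi U_k+\Pi^\perp(U_{k-1}-U_k)$. If the allocations converged to a solution at rate $\mathcal O(1/k)$, then $\delta_k=\mathcal O(1/k)$ would follow. Theorem 2 with $m=2$ gives two agents and five resources for which $\delta_k\ge k^{-0.8}$ at all large $k$. So the rate stated in [1, Theorem 1] cannot be read as a rate for the iterates.

## V. Conclusions

With finitely many resources and exact averaging, ADMM cannot sustain its worst-case residual order $k^{-1/2}$ on any convex instance satisfying Assumption 1. Every run repeatedly reaches each exponent below the explicit value $\gamma_m$. This value is exact for two agents with an odd number $p\ge9$ of resources, and for averaged maps in odd dimensions from nine onward.

The exact exponent remains open in even dimensions, in small dimensions, and for three or more agents.

## References

[1] W. Jiang, M. Doostmohammadian, and T. Charalambous, "Distributed resource allocation via ADMM over digraphs," in *Proc. 61st IEEE Conf. Dec. Control*, 2022, pp. 5645–5651.

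[2] T. Charalambous, Y. Yuan, T. Yang, W. Pan, C. N. Hadjicostis, and M. Johansson, "Distributed finite-time average consensus in digraphs in the presence of time delays," *IEEE Trans. Control Netw. Syst.*, vol. 2, no. 4, pp. 370–381, 2015.

[3] S. Boyd, N. Parikh, E. Chu, B. Peleato, and J. Eckstein, "Distributed optimization and statistical learning via the alternating direction method of multipliers," *Found. Trends Mach. Learn.*, vol. 3, no. 1, pp. 1–122, 2011.

[4] J. Eckstein and D. P. Bertsekas, "On the Douglas–Rachford splitting method and the proximal point algorithm for maximal monotone operators," *Math. Program.*, vol. 55, pp. 293–318, 1992.

[5] H. Brézis and P.-L. Lions, "Produits infinis de résolvantes," *Israel J. Math.*, vol. 29, pp. 329–345, 1978.

[6] B. He and X. Yuan, "On non-ergodic convergence rate of Douglas–Rachford alternating direction method of multipliers," *Numer. Math.*, vol. 130, pp. 567–577, 2015.

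[7] D. Davis and W. Yin, "Convergence rate analysis of several splitting schemes," in *Splitting Methods in Communication, Imaging, Science, and Engineering*. Springer, 2016. arXiv:1406.4834.

[8] G. Gu and J. Yang, "Tight sublinear convergence rate of the proximal point algorithm for maximal monotone inclusion problems," *SIAM J. Optim.*, vol. 30, no. 3, pp. 1905–1921, 2020.

[9] K. Chen, D. Sun, Y. Yuan, G. Zhang, and X. Zhao, "ADMM fails to achieve an $O(K^{-1})$ ergodic KKT residual bound," arXiv:2608.16610, 2026.

[10] K. Liu and J. Hu, "Sharp last-iterate objective bounds for Douglas–Rachford splitting," arXiv:2612.01305, 2026.

[11] J. M. Borwein, G. Li, and M. K. Tam, "Convergence rate analysis for averaged fixed point iterations in the presence of Hölder regularity," arXiv:1510.06823, 2015.

[12] T. Liu and B. F. Lourenço, "Concrete convergence rates for common fixed point problems under Karamata regularity," arXiv:2407.13234, 2024.

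[13] R. T. Rockafellar, "Characterization of the subdifferentials of convex functions," *Pacific J. Math.*, vol. 17, pp. 497–510, 1966.

[14] A. B. Taylor, J. M. Hendrickx, and F. Glineur, "Smooth strongly convex interpolation and exact worst-case performance of first-order methods," *Math. Program.*, vol. 161, pp. 307–345, 2017.

[15] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed. Springer, 2017.
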